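\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\e}{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof}: }
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{fact}{Fact}

\begin{document}
\title{Exact rates for smoothed empirical likelihood\\ when events are rare: a phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The supremum over sets, locations and bandwidths of the smoothed empirical log-likelihood ratio for $\PP(Y\in C\mid Z=z)$, divided by $\log(h^{-d})$, is known to tend to $1$ when these probabilities stay away from $0$ and $1$ and $nh^d/\log n\to\infty$. We remove both conditions and ask only that each window be expected to contain $c\log(h^{-d})$ observations in $C$, and as many outside $C$. We obtain the almost sure limit for every $c$. It is infinite for $c\le1$, finite and larger than $1$ for $1<c<c_*$, and exactly $1$ for $c\ge c_*$. For a conditional distribution function and the spherical Epanechnikov kernel, $c_*=(1+d/2)^2$ in every dimension $d\ge2$, while this formula is false for $d=1$. We also prove that confining the Lagrange multiplier to a deterministic interval restores the limit $1$, with no lower bound on the probabilities or on the bandwidth.
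\end{abstract}

\noindent{\large Key Words:} Empirical likelihood, Erd\H os--R\'enyi laws, kernel smoothing, local empirical processes, uniformity in the bandwidth.

\section{Introduction and statement of the main results}

Let $X_i=(Y_i,Z_i)$, $i\ge1$, be independent copies of a vector $(Y,Z)$ with law $P$ on $\R^{d'}\times\R^d$. For a kernel $K$ and a triple $\theta=(C,h,z)$, made of a Borel set, a bandwidth and a point, put $K_\theta(\cdot):=K((\cdot-z)/h)$ and
$$m(\theta):=\frac{\E[1_C(Y)K_\theta(Z)]}{\E[K_\theta(Z)]},\qquad w_i(\theta):=K_\theta(Z_i)\big(1_C(Y_i)-m(\theta)\big),\qquad \ell(h):=\log(h^{-d}).$$
Our object is the smoothed empirical log-likelihood ratio at the true value $m(\theta)$,
$$T_n(\theta):=-\log\max\Big\{\prod_{i=1}^n np_i:\ \sum_{i=1}^np_iw_i(\theta)=0,\ p_i\ge0,\ \sum_{i=1}^np_i=1\Big\},$$
taken to be $+\infty$ if the constraints cannot be met. Varron and Van Keilegom (2011) proved that the supremum of $T_n(\theta)/\ell(h)$ tends to $1$ almost surely (Theorem \ref{VVK} below). They need conditional variances bounded away from zero, which excludes the tails of a conditional distribution function. Yet their limit involves neither these variances nor the kernel. This suggests a question that does not seem to have been raised: \emph{how rare may the event $\{Y\in C\}$ be in a window before the limit changes, and what does the limit become?}

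Theorems \ref{main} and \ref{thr} in Section \ref{ext} give the answer, and are proved in Sections \ref{Pmain} and \ref{Pthr}. Section \ref{appl} contains explicit examples. Theorem \ref{flat} in Section \ref{bands} shows how to obtain confidence bands however rare the events are, and is proved in Section \ref{Pflat}.

\subsection{A result of Varron and Van Keilegom}

Write $p(C,z):=\PP(Y\in C\mid Z=z)$ for a fixed regular version of the conditional law, and $f$ for the density of $Z$. Let $H\subset\R^d$ be compact with nonempty interior. We abbreviate Vapnik--Chervonenkis to VC.

\begin{theo}[Varron, Van Keilegom, 2011]\label{VVK}
Suppose that, for $z$ near $H$, the vector $(Y,Z)$ has a density continuous in $z$, and $f$ is continuous and positive. Let $K$ have bounded variation, integral $1$ and support in $[-1/2,1/2]^d$, and let its translates and dilates form a VC subgraph class. Let $\CC$ be a VC class with
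\begin{equation}\label{var}\inf\{p(C,z)(1-p(C,z)):\ C\in\CC,\ z\in H\}>0.\end{equation}
Let $h_n=o(\hh_n)$, where each of these two sequences, say $t_n$, satisfies $t_n\downarrow0$, $nt_n^d\uparrow\infty$, $\ell(t_n)/\log\log n\to\infty$ and $nt_n^d/\ell(t_n)\to\infty$. Then almost surely
\begin{equation}\label{one}\lim_{n\to\infty}\ \sup_{C\in\CC,\ z\in H,\ h_n\le h\le\hh_n}\frac{T_n(\theta)}{\ell(h)}=1.\end{equation}
\end{theo}

The proof expands $T_n$ to second order and applies a uniform in bandwidth form of the law of the logarithm of Einmahl and Mason (2000). That expansion is not available when a window holds only $O(\ell(h))$ occurrences of the event. In this Erd\H os--R\'enyi regime, Einmahl and Mason (2005) bound kernel estimators up to an unspecified constant. The cluster sets of local empirical processes are then of Poisson type and depend on the expected count; see Deheuvels and Mason (1992), Varron (2010) and, at a fixed point, Maumy and Varron (2010).

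\subsection{An extension of Theorem \ref{VVK} to rare events}\label{ext}

Let $|\cdot|$ be the maximum norm on $\R^d$. We make the following assumptions.
\begin{description}
\item[$(Hf)$] $H$ is the closure of its interior, and $f$ is continuous and positive near $H$.
\item[$(HK)$] $K$ is nonnegative and Lipschitz, vanishes outside $[-1/2,1/2]^d$, and $\max K=1$.
\item[$(HV)$] $\hh_n\downarrow0$, $\ \ell(\hh_n)/\log\log n\to\infty$ and $n\hh_n^d/\log n\to\infty$.
\item[$(HG1)$] $\CC$ is a countable VC class, closed under complementation, and $0<p(C,z)<1$ for some $C\in\CC$ and $z\in H$.
\item[$(HG2)$] $|p(C,z')-p(C,z)|=o\big(p(C,z)+n^{-3}\big)$, uniformly in $C\in\CC$, $z\in H$, $|z'-z|\le\hh_n$.
\item[$(HG3)$] Let $E(z,q)$ be the union of the sets $C\in\CC$ with $p(C,z)\le q$. For some $\alpha$ and all large $n$, we have $p(E(z,q),z')\le q(\log n)^\alpha$ whenever $z\in H$, $|z'-z|\le\hh_n$ and $q\ge n^{-3}$.
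\end{description}
The statistic $T_n$ is unchanged when $K$ is multiplied by a constant or $C$ is replaced by its complement. So the normalisation of $K$ and the closure of $\CC$ cost nothing, and countability serves only for measurability. Our kernels are less general than those of Theorem \ref{VVK}, but our conditions on the sets are weaker. Indeed, under the assumptions of that theorem, $(HG2)$ follows from Scheff\'e's lemma and $(HG3)$ is trivial. Assumption $(HG3)$ is a bound on the capacity function of Alexander (1987).

Let $|S|$ be the volume of $S:=\{K>0\}$. With $q(\theta):=\min\{m(\theta),1-m(\theta)\}$, set
$$c_n(\theta):=\frac{nh^d|S|f(z)\,q(\theta)}{\ell(h)},\qquad r(\theta):=\frac{q(\theta)}{1-q(\theta)}.$$
Thus $c_n(\theta)\ell(h)$ is, to first order, the expected number of occurrences of the rarer of $C$ and $C^c$ in the window $\{K_\theta>0\}$. The smallest odds available in the class are
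$$\rho:=\frac{q_0}{1-q_0}\in[0,1],\qquad q_0:=\inf\{p(C,z):\ C\in\CC,\ z\in H,\ p(C,z)>0\}.$$

To describe the limit, let $\xi\in(0,1]$ be the value of $K$ at a uniformly distributed point of $S$. For $0<s\le1$, $r\ge0$ and $a\in\R$, put $\psi_s(u):=(1+u)_+^s-1-su$ and
$$\Lambda_{r,a}(s):=\E\psi_s(-a\xi)+r^{-1}\E\psi_s(ar\xi).$$
Here and below, a term carrying the factor $r^{-1}$ is defined at $r=0$ by continuity. For $r\in[0,1]$ and $c>1$, put
$$\Gamma_r(c):=\sup_{a>0}\ \inf_{0<s\le1}\frac{1+c\Lambda_{r,a}(s)}{s},\qquad G_r(c):=\sup_{c'\ge c}\Gamma_r(c'),$$
and let $G_r(c):=\infty$ for $c\le1$.

\begin{theo}\label{main}
Assume $(Hf)$, $(HK)$, $(HV)$ and $(HG1)$--$(HG3)$, and let $0\le h_n\le\hh_n$. Assume also that
\begin{itemize}
\item[(a)] $\{p(C,z):C\in\CC\}$ is dense in $[0,1]$ for each $z\in H$, or
\item[(b)] $nh_n^d/\log n\to0$.
\end{itemize}
Then, for each $c>0$, almost surely
$$\lim_{n\to\infty}\ \sup\Big\{\frac{T_n(\theta)}{\ell(h)}:\ C\in\CC,\ z\in H,\ h_n\le h\le\hh_n,\ c_n(\theta)\ge c\Big\}=G_\rho(c).$$
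\end{theo}

In case (a) the bandwidths may be of the usual size, and occurrences are scarce because the sets are small. In case (b) they may be scarce because the windows are small. Our next result describes the three phases. Write $\zeta(u):=u\log u-u+1$, with $\zeta(0):=1$, and
$$\tau_r:=\E\zeta(1-\xi)+r^{-1}\E\zeta(1+r\xi).$$

\begin{theo}\label{thr}
Assume $(HK)$, let $r\in[0,1]$, and define $c_*(r)$ by
\begin{equation}\label{cstar}\frac1{c_*(r)}:=\inf_{a>1}\ \sup_{0<s<1}\frac{-\Lambda_{r,a}(s)}{1-s}.\end{equation}
\begin{itemize}
\item[(i)] We have $c_*(r)>1$ and $1/\tau_r\le c_*(r)\le8/\E\xi^2$. Moreover $G_r(c)\to\infty$ as $c\downarrow1$, and
$$1<G_r(c)<\infty\ \text{ if }1<c<c_*(r),\qquad G_r(c)=1\ \text{ if }c\ge c_*(r).$$
\item[(ii)] If $y\mapsto\PP(\xi>y)$ is convex on $[0,1]$, then $c_*(r)=1/\tau_r$.
\item[(iii)] If $\PP(\xi>1-\delta)\ge\delta^\gamma$ for some $\gamma\in(0,1)$ and all small $\delta>0$, then $c_*(r)>1/\tau_r$.
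\end{itemize}
\end{theo}

\begin{rem}\rm
The value $c=1$ is where windows without any occurrence disappear. Such windows violate the convex hull condition, whose effect on coverage was studied by Tsao (2004). For $1<c<c_*$ the convex hull condition eventually holds in every window, and the constant $1$ is still wrong. The cause, visible in the proof, is windows whose \emph{centre} contains no occurrence. For unsmoothed moment conditions, Kitamura (2001) studied the error exponents of empirical likelihood. Kitamura, Santos and Shaikh (2012) showed that the nominal exponent can fail, and gave sufficient conditions for it to hold. Theorems \ref{main} and \ref{thr} locate the corresponding failure exactly in the local problem and give its size.
\end{rem}

\subsection{Some applications of Theorems \ref{main} and \ref{thr}}\label{appl}

The same arguments give the exact range of bandwidths in Theorem \ref{VVK}.

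\begin{coro}\label{small}
Assume $(Hf)$, $(HK)$, $(HV)$, $(HG1)$, $(HG2)$ and (\ref{var}), and let $nh_n^d/\log n\to\beta\in(0,\infty)$. Then (\ref{one}) holds almost surely if and only if
$$\beta|S|f(z)p(C,z)\ge c_*\Big(\frac{p(C,z)}{1-p(C,z)}\Big)\quad\text{for all }z\in H,\ C\in\CC\text{ with }p(C,z)\le1/2.$$
\end{coro}
The proof is in Section \ref{Pcor}.

\medskip\noindent\textbf{Example 1: conditional distribution functions}.
Let $d'=1$ and let $\CC$ consist of the half-lines with rational endpoints. Then $E(z,q)$ is made of two monotone unions, so $(HG2)$ implies $(HG3)$. If the conditional laws have no atoms, then (a) holds and $\rho=0$. Assumption $(HG2)$ holds, for instance, when $Y$ given $Z=z$ is normal with Lipschitz mean and positive Lipschitz standard deviation, and $\hh_n\log n\to0$. Indeed, a standardised endpoint $u$ then moves by $O(\hh_n(1+|u|))$. This changes $\log p(C,\cdot)$ by $O(\hh_n\log n)$ if $|u|\le4\sqrt{\log n}$, and changes $p(C,\cdot)$ by $o(n^{-3})$ otherwise.

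\medskip\noindent\textbf{Example 2: the Epanechnikov kernel}.
For $K(u)=(1-4\|u\|_2^2)_+$ we have $\PP(\xi>y)=(1-y)^{d/2}$, hence $\tau_0=\frac d2\int_0^1\zeta(u)u^{d/2-1}du=(1+d/2)^{-2}$. By (ii) and (iii),
$$c_*(0)=(1+d/2)^2\ \text{ if }d\ge2,\qquad c_*(0)>9/4\ \text{ if }d=1.$$
For the conical kernel $(1-2\|u\|_2)_+$, the same computation gives $c_*(0)=(1+d)^2$ for all $d\ge1$.

\medskip\noindent\textbf{Example 3: the intermediate phase in closed form}.
For the triangular kernel on $\R$ and the Epanechnikov kernel on $\R^2$, the variable $\xi$ is uniform and $c_*(0)=4$. We show in Section \ref{Pcor} that the graph of $G_0$ over $(1,4)$ is the curve
\begin{equation}\label{curve}c=\frac4{4-2v-v^3},\qquad G_0(c)=\frac{(2-v^2)^2}{v(4-2v-v^3)},\qquad0<v<1.\end{equation}
In particular $G_0(2)\approx1.28$, and $G_0(c)\sim1/(2(c-1))$ as $c\downarrow1$.

\subsection{Confidence bands for all sets and all small bandwidths}\label{bands}

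Set $\log u:=-\infty$ for $u\le0$. Lagrange duality (Owen, 2001, Section 2.9) gives
\begin{equation}\label{dual}T_n(\theta)=\sup_{\lambda\in\R}\sum_{i=1}^n\log(1+\lambda w_i(\theta)).\end{equation}
Both sides vanish if all the $w_i$ do, and both are infinite if there are nonzero $w_i$ and they share one sign. Let $T_n^\flat(\theta)$ be the same supremum restricted to
$$-1/(1-m(\theta))\le\lambda\le1/m(\theta).$$
This amounts to allowing weight on the two extreme possible values of $w_i$, even when they are not observed. For the mean of a bounded variable the device is known: see Honda and Takemura (2010) and Capp\'e \emph{et al.} (2013), and Ram and Ramdas (2026) for a law of the iterated logarithm.

\begin{theo}\label{flat}
Under $(Hf)$, $(HK)$, $(HV)$ and $(HG1)$--$(HG3)$, almost surely
$$\lim_{n\to\infty}\ \sup_{C\in\CC,\ z\in H,\ 0<h\le\hh_n}\frac{T_n^\flat(\theta)}{\ell(h)}=1.$$
\end{theo}

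\begin{rem}\rm
Keep the values $t\in[0,1]$ for which $T_n^\flat$, computed with $t$ in place of $m(\theta)$, is at most $(1+\e)\ell(h)$. Almost surely these regions eventually contain $m(\theta)$ for all $\theta$ at once, and this is false with $1-\e$. In Example 1 they cover the whole smoothed conditional distribution function, as the bands of Owen (1995) do in the unconditional case. By Theorem \ref{main}, no constant multiple of $\ell(h)$ achieves this with $T_n$. As in Theorem \ref{VVK}, the bias $m(\theta)-p(C,z)$ is a separate matter.
\end{rem}

\section{Proof of Theorem \ref{main}}\label{Pmain}

The letter $A$ denotes positive constants that may change from line to line. They may depend on the fixed parameters of the statement being proved, but not on the sample size or on $\theta$. We use the convention $0\cdot\infty=0$.

\subsection{Preliminaries on $\Gamma_r$}

Since $|\psi_s(u)|\le4u^2$, the function $\Lambda_{r,a}(s)$ is jointly continuous. It is convex in $s$. Since $\psi_s$ is concave on $[0,\infty)$ and $\psi_s(0)=\psi_s'(0)=0$,
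\begin{equation}\label{mono}\Lambda_{r,a}(s)\ \text{ is nonincreasing in $r\in[0,\infty)$ when }a>0.\end{equation}
Hence $\Gamma_r$, $G_r$ and $c_*(r)$ are nonincreasing in $r$. Directly from the definition,
\begin{equation}\label{sym}\Lambda_{r,a}(1)=\E(a\xi-1)_+\ \text{ if }ar\ge-1,\qquad\Lambda_{r,-b}=r^{-1}\Lambda_{1/r,\,br}\ \text{ if }r>0.\end{equation}
As $K$ is continuous, the law of $\xi$ charges every open subinterval of $(0,1)$.

\begin{lem}\label{large}
Given $c_1>1$, there are $a_1\ge1$ and $\kappa>0$ such that, for all $r\in[0,1]$,
$$\inf_{0<s\le1}\Lambda_{r,a}(s)<-1/c_1\ \text{ if }|a|\ge a_1,\qquad\Lambda_{r,a}\big(1/(2a_1)\big)\le-\kappa a^2\ \text{ if }|a|\le a_1.$$
\end{lem}
\pf Let $b\ge1$. As $\psi_s\le0$ on $[0,\infty)$, we have $\Lambda_{r,b}(b^{-2})\le\PP(b\xi<1)-1+1/b$. Using $(1-y)_+^s\le e^{-sy}$ and $(e^{-ry}-1)/r\le e^{-y}-1$, we also have
$$\Lambda_{r,-b}(b^{-1/2})\le(1+b)^{1/\sqrt b}-1+\E e^{-\sqrt b\,\xi}-1.$$
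Both bounds tend to $-1$ as $b\to\infty$, which fixes $a_1$. For $s=1/(2a_1)$, the function $\psi_s$ is negative on $[-a_1,a_1]\setminus\{0\}$ and $\psi_s''(0)<0$. So $\psi_s(u)\le-u^2/A$ on $[-a_1,a_1]$, which gives the second bound. $\Box$

\medskip
Call \emph{tilt} a pair $g=(g_1,g_2)$ of bounded nonnegative Borel functions on $[0,1]$, with $g_2$ Lipschitz and $g_2(0)=1$. It will describe a change in the intensity of the observations in $C$ and outside $C$. For $r\in[0,1]$ and $b>0$, its cost and its value are
\begin{align*}
I_r(g)&:=\E\zeta(g_1(\xi))+r^{-1}\E\zeta(g_2(r\xi)),\\
V_{r,b}(g)&:=\E[g_1(\xi)\log(1-b\xi)]+r^{-1}\E[g_2(r\xi)\log(1+br\xi)].
\end{align*}
Both are continuous in $r$. Young's inequality $su\log y\le\zeta(u)+y^s-1$, valid for $u,y\ge0$, gives $sV_{r,b}(g)\le I_r(g)+\Lambda_{r,b}(s)$. Therefore
\begin{equation}\label{weak}cI_r(g)\le1\quad\Longrightarrow\quad\Gamma_r(c)\ge cV_{r,b}(g).\end{equation}
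For $a>0$ and $s\in[0,1]$, let $g^{a,s}(y):=((1-ay)_+^s,(1+ay)^s)$, where $(1-ay)_+^0$ means $1_{\{ay<1\}}$. Put $I(a,s):=I_r(g^{a,s})$. Then
\begin{equation}\label{expo}V_{r,a}(g^{a,s})=\Lambda_{r,a}'(s),\qquad I(a,s)=s\Lambda_{r,a}'(s)-\Lambda_{r,a}(s),\end{equation}
with right limits at $s=0$. In particular $I(a,\cdot)$ is continuous on $[0,1]$, and $I(a,0)=\PP(a\xi\ge1)=-\Lambda_{r,a}(0+)$.

\begin{lem}\label{tilt}
Let $r\in[0,1]$ and $c>1$. Then $\Gamma_r(c)\ge1$. For each $x<\Gamma_r(c)$ there are a tilt $g$ and $b>0$ such that
$$cI_r(g)<1,\qquad cV_{r,b}(g)>x,\qquad\inf\{1-by:\ g_1(y)>0\}>0.$$
If $c\ge1/\tau_r$ and $x<1$, one can take $b<1$.
\end{lem}
\pf The function $I(\cdot,1)$ is continuous and nondecreasing. It tends to $0$ at $0$, equals $\tau_r$ at $1$, and has a limit at least $1$ at infinity. Choose $\bar a$ with $cI(\bar a,1)=1$, taking $\bar a\le1$ if $c\ge1/\tau_r$. By (\ref{expo}) and (\ref{sym}), $cV_{r,\bar a}(g^{\bar a,1})=1+c\Lambda_{r,\bar a}(1)\ge1$. So $\Gamma_r(c)\ge1$ by (\ref{weak}).

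We next find $a>0$ and $s\in[0,1]$ with
\begin{equation}\label{as}cI(a,s)=1,\qquad cV_{r,a}(g^{a,s})>x.\end{equation}
If $x<1$, take $(\bar a,1)$. Otherwise choose $a$ with $x':=\inf_s(1+c\Lambda_{r,a}(s))/s>x$. Letting $s\downarrow0$ shows that $cI(a,0)\le1$. If $cI(a,1)<1$, then $a<\bar a$ and $x'\le1+c\Lambda_{r,a}(1)\le1+c\Lambda_{r,\bar a}(1)$, so $(\bar a,1)$ again works. If not, $cI(a,s)=1$ for some $s\in[0,1]$. When $s>0$, we get $x'\le(1+c\Lambda_{r,a}(s))/s=c\Lambda_{r,a}'(s)$. When $s=0$, we get $x'\le\lim_{t\downarrow0}c(\Lambda_{r,a}(t)-\Lambda_{r,a}(0+))/t=c\Lambda_{r,a}'(0+)$. This proves (\ref{as}).

Replacing $a$ by $b<a$ in the logarithms increases the first term of $V$ and changes the second continuously. So $cV_{r,b}(g^{a,s})>x$ for some $b\in(0,a)$. Take $a'\in(b,a)$ and $\tilde g(y):=(1_{\{a'y\le1\}},1)$. The cost of $\tilde g$ is $\PP(a'\xi>1)$. It vanishes if $a\le1$, and otherwise it is strictly less than $\PP(a\xi\ge1)\le I(a,s)=1/c$. Since $I_r$ is convex, $V_{r,b}$ is affine and $V_{r,b}(\tilde g)$ is finite, the tilt $g:=(1-\e)g^{a,s}+\e\tilde g$ has the required properties for small $\e>0$. $\Box$

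\medskip
Lemma \ref{tilt} and (\ref{weak}) show that $\Gamma_r(c)$, and hence $G_r(c)$, is \emph{lower semicontinuous} in $(r,c)\in[0,1]\times(1,\infty)$. Also, the tilt $(1_{\{2by\le1\}},1)$ has cost less than $1$, and its value $V_{r,b}$ is at least $\E\log(1+b\xi)-\log2$. As $b$ is arbitrary, (\ref{weak}) gives
\begin{equation}\label{blow}\lim_{c\downarrow1}\Gamma_r(c)=\infty.\end{equation}

\subsection{Localisation}

From now on all triples have $C\in\CC$, $z\in H$ and $0<h\le\hh_n$. Passing to complements, we assume $m(\theta)\le1/2$. We write $m,r,c_n,\ell$ for $m(\theta),r(\theta),c_n(\theta),\ell(h)$. Put
$$v_{\theta,a}(y,z'):=aK_\theta(z')\big(r1_{C^c}(y)-1_C(y)\big),\qquad L_n(\theta,a):=\sum_{i=1}^n\log\big(1+v_{\theta,a}(X_i)\big).$$
Then $Pv_{\theta,a}=0$, and $L_n(\theta,\cdot)$ is concave and vanishes at $0$. Taking $\lambda=-a/(1-m)$ in (\ref{dual}) gives
$$T_n(\theta)=\sup_{a\in\R}L_n(\theta,a),\qquad T_n^\flat(\theta)=\sup_{-1/r\le a\le1}L_n(\theta,a).$$
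Fix $c_0>0$ and suppose $c_n\ge c_0$. For large $n$ this forces $nh^dm\ge1$. Since $m$ is an average of $p(C,\cdot)$ over the window, $(HG2)$ and $(Hf)$ give
\begin{equation}\label{ratio}\frac{p(C,z')}m\to1,\qquad\frac{1-p(C,z')}{1-m}\to1,\qquad\frac{f(z')}{f(z)}\to1,\end{equation}
uniformly in such $\theta$ and in $|z'-z|\le h$. Hence, uniformly also in Borel functions $\chi_1,\chi_2\ge0$,
\begin{equation}\label{loc}
n\E\big[\chi_1(K_\theta(Z))1_C(Y)+\chi_2(K_\theta(Z))1_{C^c}(Y);\,K_\theta(Z)>0\big]=(1+o(1))\,c_n\ell\,\big\{\E\chi_1(\xi)+r^{-1}\E\chi_2(\xi)\big\}.
\end{equation}
If $c_na^2$ is bounded, we apply this to the positive and negative parts of $\psi_s$ and use $|\psi_s(u)|\le4u^2$ to obtain
\begin{equation}\label{mgf}nPv_{\theta,a}^2=O(\ell),\qquad nP\psi_s(v_{\theta,a})=\ell\,\big(c_n\Lambda_{r,a}(s)+o(1)\big).\end{equation}

\subsection{Outer bounds}

The main tool is a Chernoff bound that holds uniformly.

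\begin{lem}\label{cher}
Let $c_0,B>0$ and $x\ge0$. For each $n$, let $\Xi_n$ be a set of pairs $(\theta,a)$ with $c_n(\theta)\ge c_0$ and $c_n(\theta)a^2\le B^2$. Suppose that, for every sequence $(\theta_n,a_n)\in\Xi_n$ indexed by an infinite set of integers, there is $s\in(0,1]$ with
\begin{equation}\label{hyp}\liminf c_n(\theta_n)\Lambda_{r(\theta_n),a_n}(s)<sx-1.\end{equation}
Then almost surely, for all large $n$, we have $L_n(\theta,a)<x\ell(h)$ for all $(\theta,a)\in\Xi_n$.
\end{lem}

Its proof takes Steps 1 to 3, and follows the scheme of blocks, grids and oscillations of Einmahl and Mason (2000) and Varron and Van Keilegom (2011). We need two facts.

\begin{fact}[van der Vaart, Wellner, 1996, Section 2.6]\label{vc}
For a VC class there are constants $A,\nu$ with the following properties. The class has at most $(n+1)^\nu$ traces on any $n$ points. For each finite measure $Q$, measurable set $E$ and $t\in(0,1]$, its members contained in $E$ split into at most $(A/t)^\nu$ groups within which $Q(C_1\triangle C_2)\le tQ(E)$.
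\end{fact}

\begin{fact}\label{tal}
Let $\mathcal F$ be a pointwise measurable class with envelope $F\le U$, where $U$ is a constant. Suppose that, for all probability measures $Q$ and $t\in(0,1]$, it is covered by $(A_0/t)^{\nu_0}$ balls of radius $t\|F\|_{Q,2}$ in $L^2(Q)$, where $A_0\ge e$ and $\nu_0\ge1$. Let $\sup_{\mathcal F}P\varphi^2\le\sigma^2\le PF^2$, and put
$$\Delta_n:=\sup_{\varphi\in\mathcal F}\Big|\sum_{i\le n}(\varphi(X_i)-P\varphi)\Big|,\qquad\omega:=\nu_0\log(A_0\|F\|_{P,2}/\sigma).$$
Then $\E\Delta_n\le A(\sqrt{n\sigma^2\omega}+U\omega)$ with $A$ universal, and for $t>0$,
$$\PP\Big(\max_{j\le n}\Delta_j>30(\E\Delta_n+t)\Big)\le9\exp\Big\{-\frac t{4U}\log\Big(1+\frac{2Ut}{n\sigma^2+4U\E\Delta_n}\Big)\Big\}.$$
\end{fact}
The moment bound is Corollary 5.1 of Chernozhukov \emph{et al.} (2014). The tail bound combines Bousquet's (2002) form of Talagrand's inequality with the maximal inequality of Montgomery-Smith (1993).

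\subsubsection{Step 1: discretisations}

Let $n_k:=\lfloor\exp\sqrt k\rfloor$. Write $N:=n_k$ and $N':=n_{k+1}$, so that $N'/N\to1$. Call a quantity \emph{polylogarithmic} if it is at most $(\log N)^A$. By $(HV)$, such a quantity is $e^{o(\ell(h))}$ uniformly in $h\le\hh_N$, and
\begin{equation}\label{sum}\sum_k\hh_{n_k}^{\e}<\infty\quad\text{for each }\e>0.\end{equation}
Let $\Xi^k$ be the union of the $\Xi_n$ for $N\le n\le N'$. Put $\delta:=1/\log N$ and $u:=(\ell/(Nh^dm))^{1/2}$. For large $k$ we have, on $\Xi^k$,
$$h^d\ge1/N',\qquad m\ge1/N',\qquad\delta\ell\le2,\qquad u\le A,\qquad|a|\le Au.$$
Using geometric grids for $h$ and $m$, and regular grids for $z$ and $a$, split $\Xi^k$ into groups on which each of
\begin{equation}\label{coord}h/h_0,\qquad z/h_0,\qquad m/m_0,\qquad a/u_0\end{equation}
varies by at most $\delta$. Here the index $0$ refers to a fixed member of the group. All windows of the group lie in $W:=\{z':|z'-z_0|\le h_0\}$. By (\ref{ratio}), all its sets $C$ lie in $E:=E(z_0,2m_0)$. By $(HG2)$ and $(HG3)$,
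\begin{equation}\label{env}P(C\times W)\le Ah_0^dm_0,\qquad P(E\times W)\le Ah_0^dm_0(\log N)^\alpha.\end{equation}
By Fact \ref{vc}, each group splits into polylogarithmically many \emph{cells} on which
\begin{equation}\label{close}P((C_1\triangle C_2)\times W)\le\delta^2h_0^dm_0.\end{equation}
For each $t\le\hh_N$, the number of cells with $h_0\in(t/2,t]$ is at most $t^{-d}$ times a polylogarithmic factor.

\subsubsection{Step 2: a bound at one point of a cell}

For $0<\e\le1/2$, let $\phi_\e(y):=\log\max(1+y,\e)$. We claim that, for some such $\e$, all large $k$ and all $(\theta,a)\in\Xi^k$,
\begin{equation}\label{point}\PP\Big(\max_{N\le n\le N'}\sum_{i\le n}\phi_\e(v_{\theta,a}(X_i))\ge(x-\e)\ell\Big)\le e^{-(1+\e)\ell}.\end{equation}
Otherwise (\ref{point}) fails along a sequence of pairs for which $k\to\infty$ and $\e\to0$. Let $s$ be given by (\ref{hyp}) for this sequence. We have
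$$e^{s\phi_\e(y)}\le1+sy+\psi_s(y)+4\e^sy^2.$$
By (\ref{mgf}) it follows that $n\log Pe^{s\phi_\e(v_{\theta,a})}\le\ell(c_n\Lambda_{r,a}(s)+o(1))$ uniformly in $N\le n\le N'$. The bounded quantity $c_n\Lambda_{r,a}(s)$ varies by $o(1)$ over this range. Doob's inequality for the exponential martingale thus bounds the probability in (\ref{point}) by $\exp\{\ell(c_n\Lambda_{r,a}(s)-sx+o(1))\}$. By (\ref{hyp}), inequality (\ref{point}) then holds infinitely often along the sequence, a contradiction. We fix $\e$ as in the claim and write $\phi:=\phi_\e$.

\subsubsection{Step 3: oscillations}

Let $v_1,v_2$ correspond to two members of a cell whose coordinates (\ref{coord}) differ by at most $t$. Since $K$ is Lipschitz,
\begin{equation}\label{lip}|v_1-v_2|\le Au_01_W\big\{t(1_{C_1\cup C_2}+m_0)+1_{C_1\triangle C_2}\big\}.\end{equation}
We may always take $t=\delta$. Then (\ref{env}) and (\ref{close}) give $N'P(v_1-v_2)^2\le A\delta^2\ell$. The derivative of $\phi(y)-y$ is bounded in modulus by $|y|/\e$, and $Pv_1=Pv_2=0$. So the Cauchy--Schwarz inequality and (\ref{mgf}) yield
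\begin{equation}\label{mean}N'|P\phi(v_1)-P\phi(v_2)|\le\e^{-1}N'P\big[(|v_1|+|v_2|)|v_1-v_2|\big]\le A\delta\ell=O(1).\end{equation}

Fix $v_2$, and let $\mathcal F$ be the class of the functions $\phi(v_1)-\phi(v_2)$ as $v_1$ runs over the cell. It is pointwise measurable, because $\CC$ is countable and $v_{\theta,a}$ is continuous in $(h,z,a)$. As $\phi$ is Lipschitz, $\mathcal F$ has the bounded envelope $F:=Au_01_W(1_E+m_0)$, and $N'PF^2$ is polylogarithmic by (\ref{env}). By (\ref{lip}) and Fact \ref{vc}, the covering condition of Fact \ref{tal} holds with constants that do not depend on the cell.

We apply Fact \ref{tal} with $\sigma^2:=\min(A/N',PF^2)$. Then $\omega$ and $\E\Delta_{N'}$ are $O(\log\log N)=o(\ell)$. With $t=\e\ell/100$, the logarithm in the tail bound tends to infinity. Hence, for large $k$ and every cell,
$$\PP\Big(\max_{n\le N'}\Delta_n>\e\ell/2\Big)\le e^{-2\ell}.$$
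Now $\log(1+y)\le\phi(y)$, and $\ell$ varies by $O(\delta)$ on a cell. Combine the last bound with (\ref{point}) and (\ref{mean}). The probability that $L_n(\theta,a)\ge x\ell(h)$ for some $n\in[N,N']$ and some member of a given cell is then at most $Ah_0^{d(1+\e)}$. Summing over the cells, grouped by dyadic ranges of $h_0$, gives at most $\hh_N^{d\e/2}$ for large $k$. Lemma \ref{cher} follows from (\ref{sum}) and the Borel--Cantelli lemma. $\Box$

\subsubsection{Step 4: end of the proof of the outer bounds}

\begin{lem}\label{outer}
Let $\Theta_n$ be nonempty sets of triples. Let $\mathcal L\subset[0,\infty]\times[0,1]$ be the set of limit points, as $n\to\infty$, of $(c_n(\theta),r(\theta))$ with $\theta\in\Theta_n$. If $c>1$ for all $(c,r)\in\mathcal L$, then, with $G_r(\infty):=1$, almost surely
$$\limsup_{n\to\infty}\ \sup_{\theta\in\Theta_n}T_n(\theta)/\ell(h)\le\sup_{(c,r)\in\mathcal L}G_r(c).$$
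\end{lem}
\pf As $\mathcal L$ is compact, $c_n\ge c_1$ on $\Theta_n$ for some $c_1>1$ and all large $n$. Take $a_1,\kappa$ from Lemma \ref{large} and set $B^2:=2/\kappa$. When checking (\ref{hyp}) we may assume that $(c_n,r,a)$ converges along the sequence considered.

First apply Lemma \ref{cher} with $x=0$ to the pairs $(\theta,\pm Bc_n^{-1/2})$. If $|a|\le a_1$ infinitely often, then $c_n\Lambda_{r,a}(1/(2a_1))\le-2$ infinitely often. Otherwise $c_n$ is bounded, and (\ref{hyp}) follows from the first bound of Lemma \ref{large} at the limit point. So almost surely $L_n(\theta,\pm Bc_n^{-1/2})<0$ on $\Theta_n$ for all large $n$. By concavity, $T_n(\theta)$ is then the supremum of $L_n(\theta,a)$ over $c_na^2\le B^2$.

Now apply Lemma \ref{cher} to all these pairs, with any $x>\sup_{\mathcal L}G_r(c)$. Note that $x>1$. Denote the limit point by $(c,r,a)$.
\begin{itemize}
\item If $c=\infty$, then $a=0$, so $\Lambda(1)$ vanishes eventually by (\ref{sym}), and $s=1$ works.
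\item If $c<\infty$ and $a>0$, then (\ref{hyp}) follows from $\Gamma_r(c)<x$.
\item If $c<\infty$, $a\le0$ and $ar=0$, then $\Lambda_{r,a}(1)=0$, and $s=1$ works.
\item If $c<\infty$, $a<0$ and $r>0$, then $c\Lambda_{r,a}\le(c/r)\Lambda_{r,|a|r}$ by (\ref{sym}) and (\ref{mono}). So (\ref{hyp}) follows from $\Gamma_r(c/r)\le G_r(c)<x$. $\Box$
\end{itemize}

For the index sets of Theorem \ref{main}, every limit point $(c',r)$ has $c'\ge c$. It also has $r\ge\rho$, because (\ref{ratio}) shows that $p(C,z)$ is positive and equivalent to $m$. Lemma \ref{outer} and (\ref{mono}) therefore give the outer bound when $c>1$.

\subsection{Inner bounds}\label{inn}

\begin{lem}\label{inner}
Let $c>1$, $\bar r\in[0,1]$ and $x<\Gamma_{\bar r}(c)$, and take $g,b$ from Lemma \ref{tilt}. There is $\eta>0$ with the following property. Let $H_0\subset H$ be a cube and let $0<t_n\le\hh_n$. Suppose that, for all large $n$ and each $z\in H_0$, we are given a triple $\theta=(C_{n,z},t_n,z)$ with $|c_n(\theta)-c|\le\eta$ and $|r(\theta)-\bar r|\le\eta$. Then almost surely, for all large $n$, one of these triples satisfies $L_n(\theta,b)>x\ell(t_n)$.
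\end{lem}
\pf By continuity, choose $\eta\in(0,1/3)$ so that all such triples satisfy $c_nI_r(g)<1-3\eta$ and $c_nV_{r,b}(g)>x+\eta$. Replace the sample by a Poisson process of intensity $nP$, with law $\PP^*$. Given $\theta$, let $\mathbb Q$ be the law of the Poisson process of intensity $n\chi\,dP$, where $\chi:=1$ outside the window and, inside it,
$$\chi(y,z'):=g_1(K_\theta(z'))1_C(y)+g_2(rK_\theta(z'))1_{C^c}(y).$$
Then $D:=\log(d\mathbb Q/d\PP^*)=\sum_i\log\chi(X_i)-nP(\chi-1)$. By (\ref{loc}),
$$\E_{\mathbb Q}D=nP\zeta(\chi)\le(1-3\eta+o(1))\ell,\qquad\E_{\mathbb Q}L_n(\theta,b)\ge(x+\eta+o(1))\ell.$$
The variances under $\mathbb Q$ are $nP[\chi\log^2\chi]$ and $nP[\chi\log^2(1+v_{\theta,b})]$. The integrands are bounded when $y\in C$ and are $O(r^2)$ when $y\notin C$, so both variances are $O(\ell)$ by (\ref{loc}). Chebyshev's inequality gives, for large $n$,
$$\PP^*\big(L_n(\theta,b)>x\ell\big)\ge e^{-(1-2\eta)\ell}\,\mathbb Q\big(L_n(\theta,b)>x\ell,\ D\le(1-2\eta)\ell\big)\ge\tfrac12t_n^{d(1-2\eta)}.$$
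The cube $H_0$ contains at least $t_n^{-d}/A$ points with disjoint windows, and the corresponding events are independent under $\PP^*$. They all fail with probability at most $\exp(-\hh_n^{-d\eta})$ for large $n$. Conditioning the process to have $n$ points gives back the original sample, and multiplies this bound by at most $e\sqrt n$. By $(HV)$ the result is summable in $n$. $\Box$

\medskip
Let $c'\ge c>1$ and $x<\Gamma_\rho(c')$, and take $\eta$ from Lemma \ref{inner} for $(c',\rho,x)$. It remains to find triples with $t_n\in[h_n,\hh_n]$, $c_n\in[c',c'+\eta]$ and $|r-\rho|\le\eta$.

In case (a) we have $\rho=0$. Take $t_n:=\hh_n$, and choose $C_{n,z}$ with
$$p(C_{n,z},z)\sim\frac{(c'+\eta/2)\ell(\hh_n)}{n\hh_n^d|S|f(z)}$$
uniformly in $z$. This quantity tends to $0$ and exceeds $1/n$. By $(HG2)$ it is equivalent to $m$, so $c_n\to c'+\eta/2$ and $r\to0$.

In case (b), choose $C$ and $z_0\in H$ with $p(C,z_0)\in(0,1/2]$ sufficiently close to $q_0$. Take
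\begin{equation}\label{tn}t_n^d:=\frac{c'+\eta/2}{|S|f(z_0)p(C,z_0)}\,\frac{\log n}n.\end{equation}
Then $t_n\in[h_n,\hh_n]$ eventually, and $\ell(t_n)\sim\log n$. The function $p(C,\cdot)$ is continuous on $H$ by $(HG2)$. So a small cube $H_0\subset H$ close to $z_0$ is suitable, with $C_{n,z}$ equal to $C$ or its complement.

This proves Theorem \ref{main} for $c>1$. The supremum is nonincreasing in $c$, so (\ref{blow}) gives the case $c\le1$. $\Box$

\section{Proof of Theorem \ref{thr}}\label{Pthr}

\subsection{Step 1: the threshold}

Lemma \ref{large} shows that $\Gamma_r\le2a_1$ on $[c_1,\infty)$. Hence $G_r$ is finite on $(1,\infty)$. Let $t$ be the right hand side of (\ref{cstar}).

For $a>1$ and $s=1/(2a)$, we have $\psi_s(-a\xi)\le-s(1-s)a^2\xi^2/2$ if $a\xi\le1$, and $\psi_s(-a\xi)\le-1/2$ otherwise. In both cases $\psi_s(-a\xi)\le-\xi^2/8$, so $t\ge\E\xi^2/8$. By convexity and $\Lambda_{r,a}(1)\ge0$,
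$$\frac{-\Lambda_{r,a}(s)}{1-s}\le\Lambda_{r,a}'(1)=I(a,1)+\E(a\xi-1)_+.$$
Letting $a\downarrow1$ gives $t\le\tau_r$.

Let $c>1$. If $ct>1$, each $a>1$ admits an $s$ with $1+c\Lambda_{r,a}(s)<s$, while $\Lambda_{r,a}(1)=0$ for $0<a\le1$. Hence $\Gamma_r(c)=1$. If $ct<1$, there are $a>1$ and $\e>0$ with $1-s+c\Lambda_{r,a}(s)\ge\e(1-s)$ on $(0,1)$. The left side is continuous, and is positive at $s=1$ by (\ref{sym}). It is therefore bounded away from zero on $(0,1]$, and $\Gamma_r(c)>1$. Finally, (\ref{blow}) forces $t<1$, and lower semicontinuity gives $G_r(1/t)=1$. This proves (i).

\subsection{Step 2: the explicit formula}

For (ii) it suffices to prove that $-\Lambda_{r,1/s}(s)\ge(1-s)\tau_r$ for $0<s<1$. We compare the two terms on each side separately.

For the first terms, consider
$$D(y):=-\psi_s(-y/s)-(1-s)\zeta(1-y)=1-y-(1-y/s)_+^s-(1-s)\zeta(1-y).$$
We have $D(0)=0$. On $(0,s)$,
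$$D'(y)=(1-y/s)^{s-1}-1+(1-s)\log(1-y)\ge(1-s)\log\frac{1-y}{1-y/s}\ge0,$$
and on $(s,1)$ we have $D'(y)=-1+(1-s)\log(1-y)<0$. So $D$ changes sign at most once, from positive to negative. Also
$$\int_0^1D(y)\,dy=\frac{1-s}{2(1+s)}-\frac{1-s}4\ge0.$$
Hence $\int_0^bD\ge0$ for all $b\in[0,1]$. Under the assumption of (ii), $\xi$ has a nonincreasing density on $(0,1)$. Its law is thus a mixture of uniform laws on intervals $[0,b]$, and $\E D(\xi)\ge0$.

For the second terms, we show that $-\psi_s(y/s)\ge(1-s)\zeta(1+y)$ for $y\in[0,1]$. Both sides vanish at $0$. Put $\e:=1-s$ and $L:=\log(1+y)$. The inequality between the derivatives is $(1+y/s)^{-\e}\le1-\e L$, that is, $\log(1+y/s)\ge-\e^{-1}\log(1-\e L)$. Expanded in powers of $\e$, it reads
$$L+\sum_{j\ge1}\e^j\,\frac{1-e^{-jL}}j\ \ge\ L+\sum_{j\ge1}\e^j\,\frac{L^{j+1}}{j+1}.$$
The concave function $1-e^{-L}-L^2$ is nonnegative at $0$ and at $\log2$. So $1-e^{-jL}\ge L^2\ge L^{j+1}$ on $[0,\log2]$, and the inequality holds term by term. This proves (ii).

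\subsection{Step 3: failure of the explicit formula}

Since $c_*(r)>1$, we may assume $\tau_r<1$. For $a\in[1,2]$ and $s\in[1/2,1]$,
$$\Lambda_{r,a}''(s)=\E[(1-a\xi)_+^s\log^2(1-a\xi)]+r^{-1}\E[(1+ar\xi)^s\log^2(1+ar\xi)]$$
lies between $1/A$ and $A$. For the lower bound, consider the event $\{1/8<\xi<1/4\}$. Take $a=1+\delta$ and $s=1-\delta^{\gamma'}$, where $(1+\gamma)/2<\gamma'<1$. We have $\partial_sI(a,s)=s\Lambda_{r,a}''(s)$, and $\zeta$ has modulus of continuity $O(\delta\log(1/\delta))$ on bounded sets. So, for small $\delta$,
$$0<I(a,s)\le\tau_r+A\delta\log(1/\delta)-\delta^{\gamma'}/A<\tau_r.$$
On the other hand, (\ref{expo}), Taylor's formula and (\ref{sym}) give
$$V_{r,a}(g^{a,s})-I(a,s)\ge\Lambda_{r,a}(1)-A\delta^{2\gamma'}\ge\tfrac\delta4\,\PP(\xi>1-\delta/2)-A\delta^{2\gamma'}>0.$$
By (\ref{weak}), $\Gamma_r(c)>1$ for $c:=1/I(a,s)>1/\tau_r$. This proves (iii). $\Box$

\subsection{Proofs of Corollary \ref{small} and of (\ref{curve})}\label{Pcor}

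Suppose that the condition of Corollary \ref{small} holds. The function $h^d/\ell(h)$ is increasing and $\ell(h_n)\sim\log n$. So, for each limit point $(c,r)$ in Lemma \ref{outer}, there are $r_i\to r$ with $c\ge\limsup c_*(r_i)\ge c_*(1)>1$. Lower semicontinuity gives $G_r(c)=1$, and the upper limit in (\ref{one}) is at most $1$.

Whether or not the condition holds, take any $C$ and $z_0\in H$ with $p:=p(C,z_0)\le1/2$, and any $c'>\max\{1,\beta|S|f(z_0)p\}$. The bandwidths (\ref{tn}) eventually lie in $[h_n,\hh_n]$. By Lemma \ref{inner}, the lower limit in (\ref{one}) is at least $\Gamma_{p/(1-p)}(c')\ge1$. If the condition fails at $(C,z_0)$, we can take $c'<c_*(p/(1-p))$, and this bound exceeds $1$ by Step 1. $\Box$

\medskip
Now let $\xi$ be uniform, $1<c<4$ and $u:=1-1/c\in(0,3/4)$. For $a\ge1$,
$$\frac{1+c\Lambda_{0,a}(s)}s=c\Big[\frac{1/a-u}s-\frac1{a(s+1)}+\frac a2\Big].$$
The infimum is $-\infty$ if $au>1$. Otherwise put $y:=\sqrt{1-au}$. The infimum of the bracket over $s>0$ corresponds to $s/(s+1)=y$, and equals
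$$\frac{1-y^2}{2u}-u\,\frac{1-y}{1+y}.$$
This $s$ is at most $1$ exactly when $y\le1/2$, that is, when $a\ge3/(4u)$. Smaller $a$ contribute no more than $a=3/(4u)$, because the value at $s=1$ is nondecreasing in $a$. The last display is concave in $y$, and is maximal when $y(1+y)^2=2u^2$. This equation has its root in $(0,1/2)$. Setting $y=v^2/2$ gives (\ref{curve}) with $\Gamma_0$ in place of $G_0$. Along this curve $c$ increases with $v$, and the derivative of $\Gamma_0$ in $v$ has the sign of $-(1-v)(2+3v^2)$. Hence $G_0=\Gamma_0$. $\Box$

\section{Proof of Theorem \ref{flat}}\label{Pflat}

Fix $\e\in(0,1/2)$. We keep the convention $m\le1/2$.

\subsection{Step 1: an application of Lemmas \ref{cher} and \ref{inner}}

Fix any $c_0>0$. For $a\in[-1/r,1]$ we have $\Lambda_{r,a}(1)=0$ and, for some $\kappa>0$,
$$\Lambda_{r,a}(1/2)\le-\tfrac12\E\big(\sqrt{1-a\xi}-1\big)^2\le-\kappa\min(a^2,|a|).$$
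Choose $B$ with $\kappa\min(B^2,B\sqrt{c_0})\ge2$, and consider the pairs with $c_n\ge c_0$ and $a\in[-1/r,1]$. Apply Lemma \ref{cher} with $x=0$ and $s=1/2$ to those with $c_na^2=B^2$. Apply it with $x=1+\e$ and $s=1$ to those with $c_na^2\le B^2$. By concavity, almost surely for all large $n$,
\begin{equation}\label{dense}T_n^\flat(\theta)\le(1+\e)\ell\quad\text{whenever }c_n\ge c_0.\end{equation}
For the inner bound, fix $C$ and $z_0\in H$ with $p(C,z_0)\in(0,1/2]$, and let $\bar r$ be the corresponding odds. Use Lemma \ref{inner} with $c'\ge\max(2,1/\tau_{\bar r})$, any $x<1$, and the bandwidths (\ref{tn}). Lemma \ref{tilt} allows $b<1$, so $T_n^\flat(\theta)\ge L_n(\theta,b)$. The lower limit in Theorem \ref{flat} is therefore at least $1$.

\subsection{Step 2: counting observations}

From here on, the constants $A$ depend on neither $\e$ nor $c_0$. The next lemma is a form of the double sample argument of Vapnik and Chervonenkis (1971).

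\begin{lem}\label{ghost}
Let $\mathcal D$ be a countable class of measurable subsets of a measurable set $E'$, with at most $(n+1)^\nu$ traces on any $n$ points. Suppose that each member has $P$-measure at most $q$, and that $P(E')\le Mq$ for an integer $M\ge2$. The probability that some member contains at least $j\ge1$ of $X_1,\dots,X_n$ is at most $2((M+1)j+1)^\nu(3enq/j)^j$.
\end{lem}
\pf Let $P'$ be the probability measure that equals $P/(Mq)$ on $E'$ and puts its remaining mass on an extra point. Draw $(M+1)j$ points from $P'$, and let $\pi$ be the probability that the first $j$ lie in a common member of $\mathcal D$. Given these $j$ points, choose the first such member. By Markov's inequality, it contains at most $2j$ of the other points with probability at least $1/2$. So, with probability at least $\pi/2$, the first $j$ points lie in a trace of size at most $3j$. By exchangeability,
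$$\frac\pi2\le((M+1)j+1)^\nu\binom{3j}j\Big/\binom{(M+1)j}j\le((M+1)j+1)^\nu(3/M)^j.$$
The probability in the statement is at most $\binom nj(Mq)^j\pi$, and $\binom nj\le(en/j)^j$. $\Box$

\medskip
Let $\bar J_n(\theta)$ be the number of $i\le n$ with $K_\theta(Z_i)>0$, and let $J_n(\theta)$ be the number of these with $Y_i\in C$.

\begin{lem}\label{count}
There are positive constants $D$, $D_\e$ and $c_\e$, the first independent of $\e$, such that almost surely, for all large $n$ and all $\theta$:
\begin{itemize}
\item[(i)] $\sum_{i\le n}K_\theta(Z_i)\ge nh^d/D$ if $nh^d\ge D\ell$;
\item[(ii)] $\bar J_n(\theta)\le D_\e nh^d+\e\ell$;
\item[(iii)] $J_n(\theta)=0$ if $m<n^{-3}$;
\item[(iv)] $J_n(\theta)\log(1/c_n)\le(1+\e)\ell$ if $m\ge n^{-3}$ and $c_n\le c_\e$.
\end{itemize}
\end{lem}
\pf Let $N\le n\le N'$ and $h\in(t/2,t]$, where $t=2^{-i}\hh_N$ for an integer $i\ge0$. Take a $t/2$-net of $H$ with $O(t^{-d})$ points $z_0\in H$. Each window lies in one of the cubes $W=\{|z'-z_0|\le t\}$. Each set $\{K_\theta\ge1/2\}$ contains one of $O(t^{-d})$ cubes of a grid of mesh $t/A$.

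A binomial variable with mean $\mu$ is less than $\mu/2$ with probability at most $e^{-\mu/8}$, and is at least $y>\mu$ with probability at most $(e\mu/y)^y$. Apply the first bound to the small cubes at time $N$, when $Nt^d\ge D\ell(t)/2$. Apply the second to the cubes $W$ at time $N'$, with $y=2^{-d}D_\e Nt^d+\e\ell(t)$. If $D$ and $D_\e$ are large, each probability is at most $t^{2d}$. Summing over the cubes, over $t$ and over $k$ gives (i) and (ii), by (\ref{sum}).

For (iii), fix $n$ and use the net with $t=\hh_n$. If $m<n^{-3}$ and $|z-z_0|\le t/2$, then $(HG2)$ gives $C\subset E(z_0,2n^{-3})$ for large $n$. By $(HG3)$, the union of the sets $E(z_0,2n^{-3})\times W$ contains one of $X_1,\dots,X_n$ with probability $O(n^{-2}(\log n)^\alpha)$, which is summable.

For (iv), return to the blocks. Group the triples concerned according to $t$, $z_0$ and the dyadic number $m_0$ with $m\in(m_0/2,m_0]$. There are $O(t^{-d}\log N)$ groups for each $t$. By $(HG2)$, the sets of a group lie in $E(z_0,2m_0)$, and $2m_0\ge N^{-3}$. So, as in (\ref{env}), Lemma \ref{ghost} applies to the sets $C\times W$ with $q=At^dm_0$ and a polylogarithmic $M$. Put
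$$R:=\log\frac{\ell(t)}{N'q},\qquad j:=\Big\lceil\frac{(1+\e/2)\ell(t)}R\Big\rceil.$$
Within the group $R=\log(1/c_n)+O(1)$, so $R$ is as large as we wish if $c_\e$ is small. Since $3eN'q/j\le3eRe^{-R}$, the bound of Lemma \ref{ghost} at time $N'$ is then at most $\exp\{-(1+\e/4+o(1))\ell(t)\}$. This is summable over the groups, over $t$ and over $k$. Hence eventually $J_n(\theta)<(1+\e/2)\ell(t)/R$, which gives (iv) for small $c_\e$. $\Box$

\subsection{Step 3: end of the proof of Theorem \ref{flat}}

Let $c_0\le c_\e$ be small. Let $n$ be so large that the conclusions of Lemma \ref{count} hold, and suppose $c_n\le c_0$. For $0\le a\le1$, (ii) gives
$$L_n(\theta,a)\le r\bar J_n(\theta)\le2m(D_\e nh^d+\e\ell)\le(AD_\e c_0+\e)\ell\le\ell.$$
Now let $a=-b$ with $0\le b\le1/r$, and write $J:=J_n(\theta)$. If $J=0$, then $L_n(\theta,-b)\le0$. Otherwise $m\ge n^{-3}$ by (iii), and $J\le\ell$ by (iv). Using $\log(1-y)\le-y$ for the observations outside $C$, and $br\le1$, we get
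$$L_n(\theta,-b)\le J+J\log(1+b)-br\sum_{i\le n}K_\theta(Z_i).$$
If $nh^d<D\ell$, then $1+b\le1/m\le A/c_n$. If $nh^d\ge D\ell$, then (i) gives $r\sum_iK_\theta(Z_i)\ge c_n\ell/A\ge c_nJ/A$, and we use $\log(1+b)-by\le\log(1/y)$ with $y=c_n/A\le1$. In both cases, by (iv),
$$L_n(\theta,-b)\le J\log(A/c_n)\le(1+\e)\Big(1+\frac{\log A}{\log(1/c_0)}\Big)\ell\le(1+2\e)\ell,$$
provided $c_0$ is small enough. Together with (\ref{dense}), this bounds the upper limit in Theorem \ref{flat} by $1+2\e$. As $\e$ is arbitrary, the proof is complete. $\Box$

\end{document}
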